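# Learning Strongly Faithful Bayesian Networks from Data: Upper and Lower Bounds Based on Information Theory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of recovering the edges of a Bayesian network with $N$ nodes, at most $k$ parents per node and at most $r$ values per variable. We assume that adjacent nodes have conditional mutual information at least $\lambda$ given any $k$ or fewer other nodes. Given a complete node ordering, $N^2/2+N(4\ln r/\lambda)^{k+1}$ conditional independence (CI) tests suffice, each conditioning on at most $k$ nodes. Given a partial ordering of width $w$, $N^3(4w\ln r/\lambda)^{k-1}$ such tests suffice. Conversely, fix $k\ge3$ and $r\ge54$, and let $N$ be large and $\lambda$ small. Then any algorithm that reads the data through frequency counts of tolerance $\tau$ needs $\Omega(\tau^2\min(N,w+1/\lambda)^{k-1})$ counts. For orderings by tiers, the bounds agree up to a factor $O(N^3/\lambda^4)$. For unrestricted algorithms, learning without an ordering is at least as hard as learning $k$-sparse parities with noise. This holds even for positive networks in which every d-connected pair has conditional mutual information at least $1/(64N^4)$, whatever the condition-set.

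## 1 Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and one conditional probability table per node. Dependency analysis algorithms recover the graph from data by CI tests. The cost of a test grows exponentially with its *order*, the size of its condition-set, so both the number and the order of the tests matter.

Cheng, Bell and Liu [1999] proposed using the numerical value of each test as well as its verdict. They gave algorithms using $O(N^2)$ tests when a node ordering is known and $O(N^4)$ tests when it is not. The second algorithm assumes *monotone DAG-faithfulness*. They conjectured that this assumption fails only in a "gray area" of nearly unfaithful distributions, but Chickering and Meek [2006] showed that it is incompatible with faithfulness on all but very restricted graphs. The question behind the conjecture remains: is learning efficient outside the gray area? Three problems stand in the way of an answer.

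- **High order tests.** The known algorithms that use a fixed polynomial number of tests under faithfulness may condition on many nodes. With tests of order at most $k$, the best general bound known to us is the $O(N^{k+2})$ of exhaustive search, even when the ordering is given.
- **Unfaithful hard instances.** The usual evidence that time $N^{\Omega(k)}$ is needed comes from parity distributions. Faithfulness excludes these.
- **The value of an ordering.** A node ordering is believed to help. We know of no proof that it changes the complexity of learning a sparse faithful network.

We address all three problems. Distance from the gray area is measured by the *margin* $\lambda$, the least conditional mutual information of two adjacent nodes given at most $k$ others. Prior knowledge is a partial node ordering of width $w$, so that $w=1$ is a complete ordering and $w=N$ is no ordering.

Our two algorithms use tests of order at most $k$. They replace the factor $N^k$ of exhaustive search by a power of $w/\lambda$, and they need neither monotonicity nor a bound on the number of children. For fixed $k$, $r$ and $\lambda$, a completely ordered network is learned with $O(N^2)$ tests from $O(\log N)$ records. The numerical values are essential here: tests of bounded order that only report exact independence need $N^{\Omega(k)}$ queries on such networks.

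Our lower bounds show that both $w$ and $1/\lambda$ must be paid for. They are unconditional for algorithms that read the data through approximate counts. For arbitrary algorithms they are reductions from learning juntas and sparse noisy parities. In particular, without an ordering the exponent of $N$ must grow with $k$, even when all low order dependencies have a strength independent of $N$.

Section 2 gives the definitions. Sections 3 and 4 present the algorithms for complete and partial orderings, with correctness proofs and complexity analyses. Section 5 proves the lower bounds and combines the results in Theorem 5.4. Section 6 reviews related work, and Section 7 lists what remains open.

## 2 Learning Bayesian Networks With Low Order Tests

### 2.1 Basic Concepts

**Definition 2.1.** A **network** is a DAG $G$ on $N$ discrete variables together with a distribution $P$ that factorizes over $G$. We write $pa(v)$ for the parents of $v$. The **edges** are the arcs with their directions ignored. The network is **positive** if every record has positive probability. It is **faithful** if the only conditional independences of $P$ are those given by d-separation in $G$.

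Logarithms are natural, and $I(a;b\mid Z)$ denotes conditional mutual information. A *sign* is an element of $\{-1,1\}$.

**Definition 2.2.** A **CI test** concerns two nodes $a,b$ and a set $Z$ containing neither. Its **order** is $|Z|$. A **qualitative** test reports whether $I(a;b\mid Z)=0$. A **quantitative** test returns an estimate $\hat I(a;b\mid Z)$.

**Definition 2.3.** A network has **margin $\lambda$ at order $m$** if $I(a;b\mid Z)\ge\lambda$ whenever $a,b$ are adjacent and $|Z|\le m$. It has **full margin $\lambda$ at order $m$** if this holds whenever $a,b$ are d-connected given $Z$ and $|Z|\le m$.

Full margin is the information theoretic form of strong faithfulness [Zhang and Spirtes, 2003; Kalisch and Bühlmann, 2007]. Margin is its restriction to adjacent pairs [Ramsey *et al.*, 2006; Uhler *et al.*, 2013].

**Definition 2.4.** A **partial node ordering** is a partial order $\prec$ that extends to a topological order of $G$. Its **width** is the largest number of pairwise incomparable nodes. It is **tiered** if the nodes are divided into consecutive tiers, and $x\prec y$ means that $x$ lies in an earlier tier than $y$. Complete orderings and the empty ordering are tiered.

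**Definition 2.5.** A **counting query of tolerance $\tau$** names any property of a record. A legal answer is any number within $\tau$ of the probability of that property.

Counting queries are the statistical queries of [Kearns, 1998; Feldman *et al.*, 2017]. They model an algorithm that asks a database for relative frequencies.

### 2.2 Measuring Information

**Assumptions.** Sections 3 and 4 assume the following, with $k\ge1$, $r$ and $\lambda$ known.

1. Each node has at most $k$ parents and at most $r$ values.
2. The network has margin $\lambda$ at order $k$, where $0<\lambda\le\ln r$.
3. Each test of order at most $k$ has error at most $\lambda/4$.

A test **passes** if $\hat I\ge\lambda/2$, and **fails** otherwise. Thus a test of order at most $k$ on adjacent nodes always passes, and any such test that passes has $I\ge\lambda/4$. We put

$$\ell=\lfloor 4\ln r/\lambda\rfloor,\qquad \tau_0=\big(\lambda/(16r^{k+2})\big)^2 .$$

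The third assumption can be met from data.

**Lemma 2.1** *A test of order at most $k$ can be computed with error at most $\lambda/4$ from $4r^{k+2}$ counting queries of tolerance $\tau_0$. With probability at least $1-\delta$, a sample of $\lceil\frac12\tau_0^{-2}\ln(2(Nr)^{k+2}/\delta)\rceil$ independent records gives this accuracy for all such tests at once.*

Proof: The value of a test is a signed sum of four entropies, each over at most $r^{k+2}$ cells. Estimate the probability of each cell and clip it to $[0,1]$. If $|p-q|\le\tau_0\le1/e$, then $|p\ln p-q\ln q|\le\tau_0\ln(1/\tau_0)\le\sqrt{\tau_0}$. So the total error is at most $4r^{k+2}\sqrt{\tau_0}=\lambda/4$. All the tests together involve at most $(Nr)^{k+2}$ cells. Hoeffding's inequality and a union bound give the second claim. Q.E.D.

## 3 An Algorithm For Learning Given A Complete Node Ordering

To decide whether $x$ is a parent of $v$, it is natural to condition on the parents of $v$. These are unknown, and searching for them costs $N^k$. Algorithm I conditions on the parents of $x$ instead, which have already been found. This does not separate $x$ from $v$ in general. However, the information that remains, summed over all earlier nodes $x$, is at most $\ln r$. Only a few nodes can therefore pass the test.

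### 3.1 The Two Phases of Algorithm I

The algorithm visits the nodes in the given order $<$. For each node $v$ it computes a set $\widehat{pa}(v)$ as follows.

**Phase I: (Drafting)**

1. For each $x<v$, test $x$ and $v$ given $\widehat{pa}(x)$. Let $D(v)$ be the set of nodes $x$ that pass.

**Phase II: (Thinning)**

2. For each $x\in D(v)$, test $x$ and $v$ given every subset of $D(v)\setminus\{x\}$ with at most $k$ members.
3. Let $\widehat{pa}(v)$ consist of the nodes that pass all these tests.

For example, suppose that the first $k$ nodes are the parents of all the others. The later nodes may all be strongly dependent on one another, so pairwise mutual information need not shorten any list. Step 1 removes every sibling of $v$ with a single test.

### 3.2 Correctness Proofs

**Lemma 3.1** *For every network, every topological order $<$ and every node $v$,*

$$\sum_{x<v} I(x;v\mid pa(x))\le\ln r. \tag{3.1}$$

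Proof: Let $B_x$ be the set of nodes before $x$, and let $R_x=B_x\setminus pa(x)$. The Markov condition gives $I(x;R_x\mid pa(x))=0$. Hence

$$I(x;v\mid pa(x))\le I(x;v,R_x\mid pa(x))=I(x;v\mid B_x).$$

By the chain rule, the right-hand sides sum to $I(B_v;v)\le H(v)\le\ln r$. Q.E.D.

**Proposition 3.1** *For every node $v$, $|D(v)|\le\ell$ and $\widehat{pa}(v)=pa(v)$.*

Proof: Assume the claim for all earlier nodes. Step 1 then conditions on the true sets $pa(x)$. Each member of $D(v)$ contributes at least $\lambda/4$ to (3.1), so $|D(v)|\le\ell$. A parent of $v$ passes every test, so it belongs to both $D(v)$ and $\widehat{pa}(v)$. Any other $x\in D(v)$ is independent of $v$ given $pa(v)\subseteq D(v)\setminus\{x\}$, so it fails a test in step 2. Q.E.D.

### 3.3 Complexity Analysis

Phase I uses one test per pair of nodes. A set with at most $\ell-1$ members has at most $\ell^k$ subsets of size at most $k$, so Phase II uses at most $\ell^{k+1}$ tests per node. With Lemma 2.1 this proves the following.

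**Theorem 3.1** *Under the assumptions of Section 2.2 and given a complete node ordering, Algorithm I finds $G$ with at most $\binom N2+N\ell^{k+1}$ tests, all of order at most $k$. A sample of $r^{O(k)}\lambda^{-4}\log(N/\delta)$ records suffices for success with probability $1-\delta$.*

## 4 An Algorithm For Learning Given A Partial Node Ordering

With a partial ordering we cannot tell which nodes already have their parents identified. Algorithm II does not need to know. It removes edges as the PC algorithm does [Spirtes and Glymour, 1991], but draws its condition-sets only from the *earliest* remaining neighbors of a node.

### 4.1 The Steps of Algorithm II

The algorithm keeps an undirected graph. Let $A(v)$ be the current set of neighbors of $v$. The **short list** of $v$ is

$$S(v)=\{x\in A(v):\ \text{at most $\ell$ nodes } x'\in A(v) \text{ satisfy } x'\preceq x\}.$$

1. Start with the complete graph.
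2. Choose a node $v$, a neighbor $y\in A(v)$ and a set $Z\subseteq S(v)\setminus\{y\}$ with $|Z|\le k$, such that $v$ and $y$ have not yet been tested given $Z$. If there is no such choice, stop.
3. Perform the test. If it fails, remove the edge between $v$ and $y$ and record $Z$. Return to step 2.

### 4.2 Correctness Proofs

**Proposition 4.1** *The final graph has exactly the edges of $G$.*

Proof: No edge of $G$ is ever removed. Fix a topological order $<$ of $G$ that extends $\prec$. We show by induction along $<$ that $pa(v)\subseteq S(v)$ in the final graph.

Let $x<v$ be a final neighbor of $v$. By induction, $pa(x)\subseteq S(x)\setminus\{v\}$. Since the algorithm has stopped, $x$ and $v$ were tested given $pa(x)$, and the test passed. So $I(x;v\mid pa(x))\ge\lambda/4$. By Lemma 3.1, at most $\ell$ final neighbors of $v$ come before $v$. If $u$ is a parent of $v$, then every $x'\preceq u$ comes before $v$. Hence $u\in S(v)$, which completes the induction.

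Now suppose that $x<v$ are not adjacent in $G$ but their edge survives. Then they were tested given $pa(v)$. This test has true value zero and fails, which is a contradiction. Q.E.D.

The recorded sets can also orient edges under the usual additional assumption. Consider a path $a-c-b$ with $a,b$ not adjacent. Suppose that $I(a;b\mid Z)\ge\lambda$ for $|Z|\le k$ whenever $c$ is a collider in $Z$ or a non-collider outside $Z$. The set recorded for $a,b$ has $I<\lambda$, so it omits $c$ exactly when $c$ is a collider. If the assumption holds for all such paths, we obtain the Markov equivalence class.

### 4.3 Complexity Analysis

**Lemma 4.1** *If the ordering has width $w$, then $|S(v)|\le w\ell$ at all times. If it is also tiered, then $|S(v)|\le w+\ell$.*

Proof: Give each $x\in S(v)$ the rank $|\{x'\in A(v):x'\preceq x\}|$, which lies between 1 and $\ell$. Nodes of equal rank are incomparable, so each rank occurs at most $w$ times. In the tiered case, at most $w$ members of $S(v)$ lie in the last tier that $S(v)$ meets. All other members precede each of these, so there are fewer than $\ell$ of them. Q.E.D.

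**Theorem 4.1** *Under the assumptions of Section 2.2 and given a partial node ordering of width $w$, Algorithm II finds the edges of $G$ with at most $N^3L^{k-1}$ tests, all of order at most $k$. Here $L=\min(N,w\ell)$ in general, and $L=\min(N,w+\ell)$ for a tiered ordering. The sample size of Theorem 3.1 suffices.*

Proof: Fix $v$. Since $A(v)$ only shrinks, a node enters $S(v)$ at most once and stays until its edge is removed. Charge each nonempty condition-set drawn from $S(v)$ to a member that entered last. At that moment the whole set lay in $S(v)$, which had at most $L$ members. So each node is charged at most $\sum_{j\le k-1}\binom{L-1}{j}\le L^{k-1}$ times.

Including the empty set, $v$ uses at most $NL^{k-1}$ condition-sets. Each is tried with fewer than $N$ nodes $y$. Summing over $v$ gives the bound. Correctness and sample size follow from Proposition 4.1 and Lemma 2.1. Q.E.D.

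## 5 Lower Bounds

We construct three families of networks. The hub network shows the cost of a missing ordering. The relay network shows the cost of a small margin. The pair network shows that qualitative tests cannot replace quantitative ones.

A **learner** for a class of networks is a possibly randomized algorithm that outputs the correct edges with probability at least $2/3$ on every member, whatever legal answers it receives.

### 5.1 Tools

**Lemma 5.1** *If $f(A,Z)$ and $g(B,Z)$ take values in $[-1,1]$, then $I(A;B\mid Z)\ge\frac12\big(E\,\mathrm{Cov}(f,g\mid Z)\big)^2$.*

Proof: For each value $z$, the absolute covariance is at most the $L_1$ distance between $P_{AB\mid z}$ and $P_{A\mid z}P_{B\mid z}$. By Pinsker's inequality this is at most $\sqrt{2I(A;B\mid Z=z)}$. Average over $z$ and apply Jensen's inequality. Q.E.D.

**Lemma 5.2** *Every DAG with at most $d$ parents per node carries a network with six values per variable and margin $4^{-m}/(8d^2)$ at every order $m$.*

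Proof: Give each node $x$ an independent uniform sign $\sigma_x$ and a marker $\mu_x$. With probability $1/2$ the marker is 0, and otherwise it is the sign of a uniformly chosen parent. Roots have marker 0.

Consider an arc $p\to x$ and a set $Z$ with $|Z|\le m$. With probability at least $2^{-m}$, all markers in $Z$ are 0. On this event $\sigma_p$ remains uniform given $Z$, and $\mathrm{Cov}(\sigma_p,\mu_x\mid Z)\ge1/(2d)$. Apply Lemma 5.1 to $\mu_x$ and to $\sigma_p$ times the indicator of the event. Q.E.D.

**Lemma 5.3** *Suppose a network has margin $\lambda$ at order $m$, and each variable has at least two values. Then arbitrarily close to it in total variation there is a positive faithful network on the same DAG with margin $\lambda/2$ at order $m$.*

Proof: For a fixed DAG and finite value sets of size at least two, the tables that give unfaithful distributions have Lebesgue measure zero [Meek, 1995]. So positive faithful tables are dense. Conditional mutual information is continuous in the tables. Q.E.D.

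**Lemma 5.4** *Consider $M\ge3$ networks with different edge sets. Suppose each query has a default answer that is legal for all but at most $B$ of them. Then a learner needs at least $M/(3B)$ queries.*

Proof: Give the default answer whenever it is legal. Fix the random choices of a learner that makes at most $Q$ queries. All but at most $QB$ networks produce the run in which every answer is the default. That run is correct for at most one of them. Averaging over the random choices gives $QB+1\ge2M/3$. Q.E.D.

For $U\subseteq\{1,\dots,n\}$ and a vector $z$ of $n$ signs, write $\chi_U(z)=\prod_{j\in U}z_j$. A **parity example of strength $\rho$**, where $0<\rho\le1$, is a pair $(z,g)$ with $z$ uniform and $g$ a sign satisfying $E[g\mid z]=\rho\chi_U(z)$.

The **$k$-sparse noisy parity problem** is to find a set $U$ of size $k$ from examples of strength $1/2$. The **$k$-junta problem** is to find the $k$ relevant coordinates of a Boolean function $f$ from examples $(z,f(z))$ with $z$ uniform [Mossel *et al.*, 2004]. The best known algorithms for both take time $n^{\Omega(k)}$ [Valiant, 2015].

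The next lemma is the standard Fourier argument of [Kearns, 1998; Blum *et al.*, 1994].

**Lemma 5.5** *Consider $M\ge3$ networks with different edge sets, indexed by sets $U$. Suppose one randomized map, not depending on $U$, turns a parity example of strength $\rho$ for $U$ into a record of network $U$, up to total variation $\tau/2$. Then a learner needs at least $M\tau^2/3$ counting queries of tolerance $\tau$.*

Proof: Fix a property. The probability that the image of $(z,g)$ has it can be written as $\alpha(z)+g\gamma(z)$ with $|\gamma|\le1/2$. Its expectation is $E\alpha+\rho E[\gamma\chi_U]$. By Parseval's identity, $\sum_U(E[\gamma\chi_U])^2\le1/4$. So at most $\tau^{-2}$ sets have $|E[\gamma\chi_U]|>\tau/2$, and the default answer $E\alpha$ is legal for all the others. Apply Lemma 5.4. Q.E.D.

### 5.2 The Hub Network

A parity relation is unfaithful because its variables look independent in small groups. We repair this by letting every node display a noisy copy of the parity. All pairs then become dependent, in the same way whether or not they are adjacent.

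Let $f$ be a sign-valued function of $N$ signs whose relevant coordinates form a set $H$ of size $k$, and let $0<\beta<1$. Draw $z$ uniformly and put $T=f(z)$. Given $z$, draw independent signs $y_1,\dots,y_N$, each with mean $\beta T$. Node $j$ holds the pair $(z_j,y_j)$. The quantity $T$ is not a node.

The DAG $G_H$ is complete on $H$, has an arc from each member of $H$ to each node outside $H$, and has no other arcs. Its in-degree is $k$. Let $\iota$ be the minimum, over $h\in H$, of the probability that negating $z_h$ changes $f$. Then $\iota\ge2^{1-k}$, and $\iota=1$ when $f=\chi_H$.

**Proposition 5.1** *This distribution is a positive faithful network on $G_H$. If $a$ and $b$ are d-connected given $Z$, then*

$$I(a;b\mid Z)\ge\tfrac12\,\iota^2\beta^4(1-\beta^2)^{2|Z|}. \tag{5.1}$$

Proof: Positivity is clear. The nodes of $H$ determine $T$, and given them the other nodes are independent. So the distribution factorizes over $G_H$.

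Two nodes outside $Z$ are d-separated in $G_H$ exactly when $H\subseteq Z$. Suppose instead that $h\in H\setminus Z$. Given $z$ and the nodes of $Z$, the signs $y_a,y_b$ are independent with mean $\beta T$. Hence

$$\mathrm{Cov}(y_a,y_b\mid Z)=\beta^2\,\mathrm{Var}(T\mid z_Z,y_Z).$$

Fix $z_Z$ and let $p=P(T=1\mid z_Z)$. Let $Q_+$ and $Q_-$ be the laws of $y_Z$ given $T=1$ and $T=-1$. Averaging over $y_Z$ and using the Cauchy–Schwarz inequality,

$$E\,\mathrm{Var}(T\mid z_Z,y_Z)=\sum_{y_Z}\frac{4p(1-p)Q_+Q_-}{pQ_++(1-p)Q_-}\ge4p(1-p)\Big(\sum_{y_Z}\sqrt{Q_+Q_-}\Big)^2=4p(1-p)(1-\beta^2)^{|Z|}.$$

The average of $4p(1-p)$ over $z_Z$ is $E\,\mathrm{Var}(T\mid z_Z)$. This is at least the expected variance of $T$ given all coordinates except $z_h$, which is at least $\iota$. Lemma 5.1 now gives (5.1).

Two d-connected sets contain a d-connected pair, so (5.1) implies faithfulness. Q.E.D.

**Theorem 5.1** *Let $k,m\ge1$ and $N\ge k+2$. Consider positive faithful networks with four values per variable and in-degree $k$, with no ordering given.*

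*(a) For full margin $1/(15(m+1)^2)$ at order $m$, a learner needs at least $\frac{\tau^2}{3}\binom Nk$ counting queries of tolerance $\tau$. If each query instead returns the exact joint distribution of up to $q$ chosen variables, where $k\le q\le N$, it needs at least $\frac13(N/q)^k$ queries.*

*(b) Any learner from records for full margin $4^{1-k}/(15(m+1)^2)$ at order $m$ solves the $k$-junta problem on $N$ coordinates.*

*(c) Any learner from records for full margin $1/(64N^4)$ at all orders solves the $k$-sparse noisy parity problem on $N$ coordinates.*

*The reductions use one example and expected polynomial time per record.*

Proof: The edges determine $H$, since its members are the only nodes adjacent to all others.

For (a) and (b), take $\beta^2=1/(m+1)$. Then $(1-\beta^2)^m\ge1/e$, so for $|Z|\le m$ the bound (5.1) is at least $\iota^2/(15(m+1)^2)$. A record can be generated from $(z,f(z))$ without knowing $f$, which proves (b). Taking $f=\chi_H$ and applying Lemma 5.5 proves the first part of (a).

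If $f=\chi_H$ and a set $W$ does not contain $H$, then $T$ is uniform and independent of $z_W$. So the joint distribution on $W$ is the same for all such $H$. Lemma 5.4 with $B=\binom qk$ proves the second part of (a).

For (c), take $f=\chi_H$ and $\beta=1/(2N)$. Then (5.1) is at least $1/(64N^4)$ for every $Z$. Let $Q_t$ now denote the law of the whole vector $y$ given $T=t$. By convexity,

$$N\ln\frac{1+\beta}{1-\beta}\le\ln\frac{1+N\beta}{1-N\beta}=\ln3 .$$

So $Q_{-t}\le3Q_t$, and $R_t=\frac32Q_t-\frac12Q_{-t}$ is a probability distribution. To sample it, draw from $Q_t$ and accept with probability $1-Q_{-t}/(3Q_t)$. The acceptance rate is $2/3$.

Given an example $(z,g)$ of strength $1/2$, draw $y$ from $R_g$. The label $g$ equals $T$ with probability $3/4$. So the law of $y$ given $z$ is $\frac34R_T+\frac14R_{-T}=Q_T$, as required. Q.E.D.

The second part of (a) applies to every test statistic, even with unlimited data. A learner for this class that makes $O(N^4)$ tests must use a test on $\Omega(N^{1-4/k})$ variables.

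### 5.3 The Relay Network

When the ordering is known, the hubs can be found and conditioned on. A hard instance must then hide its common signal from every small condition-set. We split the signal into shares, as in the private circuits of [Ishai *et al.*, 2003].

Let $m\ge k\ge3$ and $n\ge k$, and let $U\subseteq\{1,\dots,n\}$ have $k-1$ members. The nodes are listed below in order. All random choices are independent.

1. **Shares.** Draw uniform signs $s_0,\dots,s_m$ and put $T=s_0\cdots s_m$. Each share is copied along a directed path, with one copy for each wire of step 2. The quantity $T$ is not a node.
2. **Wires.** A wire is a path $p_0\to\dots\to p_m$ in which $p_i$ also has its copy of $s_i$ as a parent. With probability $3/4$ the wire is *on* and $p_0=s_0$; otherwise $p_0=0$. Then $p_i=p_{i-1}s_i$. So the last node holds $T$ if the wire is on, and all its nodes hold 0 if it is off. Each index $j\le n$ owns one *input* wire and $m+1$ *reader* wires.
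3. **Candidates.** Node $u_j=(a_j,c_j)$ is a child of the last node of its input wire. The *signal* $a_j$ copies that node with probability $2/3$ and is otherwise 0. The *call* $c_j$ is a uniform sign with probability $1/n$ and is otherwise 0.
4. **Tree.** Each reader wire of $j$ has a *leaf*, whose parents are $u_j$ and the last node $p_m$ of that wire, and whose value is $c_jp_m$. The leaves feed a binary tree directed towards a node $t$. An inner node copies one parent if the other is 0, and otherwise holds a special symbol $*$. So $t$ is a sign exactly when one leaf alone is nonzero, and it then equals that leaf.
5. **Target.** Node $v=(b,t)$ has as parents $t$ and the $u_j$ with $j\in U$. Put $z_j=-1$ if $a_j\ne0$, and $z_j=1$ otherwise. Given all earlier nodes, $b$ is a sign with mean

$$T\,(1-\chi_U(z))/4. \tag{5.2}$$

The mean (5.2) is a function of the parents of $v$. Indeed, it is zero unless some $a_j$ with $j\in U$ is nonzero, and that $a_j$ equals $T$. Table entries for impossible parent values are arbitrary.

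The $z_j$ are independent uniform signs. There are at most $2n(m+2)^2$ nodes. Each has at most nine values, $k$ parents and $m+3$ neighbors. Only the arcs from the candidates to $v$ depend on $U$.

**Proposition 5.2** *If $l\in U$ and $Z$ is a set of at most $m$ nodes other than $u_l$ and $v$, then $I(u_l;v\mid Z)\ge2^{-8m-9}/n$.*

Proof: Call the input wire of $j$ together with $u_j$ the *line* of $j$. The signal of a wire node means its value.

*Case 1: $Z$ meets the line of every $j\in U\setminus\{l\}$.* Let $\mathcal E$ be the event that all nodes of $Z$ on these lines have signal 0. On $\mathcal E$ we have $a_j=0$ for all these $j$, so (5.2) equals $a_l/2$. Hence $\mathrm{Cov}(a_l,b\mid Z)=\frac12\mathrm{Var}(a_l\mid Z)$ on $\mathcal E$.

The choice of whether $a_l$ copies its wire is independent of $Z$ and of the wire. Therefore

$$E[1_{\mathcal E}\mathrm{Var}(a_l\mid Z)]\ge\tfrac29\,P(\mathcal E\text{ and the input wire of $l$ is on})\ge\tfrac29\cdot\tfrac34\cdot4^{-m}.$$

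Lemma 5.1 gives $I(u_l;v\mid Z)\ge16^{-m}/288$, which is enough.

*Case 2: $Z$ misses the line of some $j\in U\setminus\{l\}$.* Let $W=(Z,t)$. The value $t$ is part of $v$, and the event $c_l\ne0$ is determined by $u_l$. By the chain rule,

$$I(u_l;v\mid Z)\ge\tfrac1n\,I(c_l;b\mid W,\ c_l\ne0). \tag{5.3}$$

Condition on $c_l\neq0$ for the rest of the proof. The sign $z_j$ is uniform and independent of $T$, $c_l$, $W$ and the other coordinates of $z$. So (5.2) gives $E[b\mid T,c_l,W]=T/4$.

Let $\mathcal E$ be the event that $t$ is a sign and all wire nodes and candidates in $Z$ have signal 0. This event is determined by $W$. On it exactly one leaf is nonzero. Let $\mathcal E_1$ be the part where this leaf belongs to $l$, and let $\mathcal E_2$ be the rest.

On $\mathcal E_2$, all reader wires of $l$ are off, so negating $c_l$ changes neither $W$ nor $T$. On $\mathcal E_1$, choose a share with no copy in $Z$, and negate both this share and $c_l$. Zero signals stay zero and the nonzero leaf $c_lT$ keeps its value, so $W$ is again unchanged. Each operation preserves probability and its own event. Hence $E[c_l\mid W]=0$ on $\mathcal E$.

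The first operation also shows that $E[1_{\mathcal E_2}c_l\,t\,T]=0$, while $c_l\,t\,T=1$ on $\mathcal E_1$. Let $\psi$ equal $tb$ on $\mathcal E$ and 0 elsewhere. Then

$$E\,\mathrm{Cov}(c_l,\psi\mid W)=\tfrac14E[1_{\mathcal E}\,c_l\,t\,T]=\tfrac14P(\mathcal E_1).$$

Some reader wire of $l$ misses $Z$. The event $\mathcal E_1$ occurs if all of the following hold:

- this wire is on, and the other $m$ reader wires of $l$ are off;
- the at most $m$ wires that meet $Z$ or feed a candidate in $Z$ are off;
- every other candidate has call 0.

So $P(\mathcal E_1)\ge\frac34\,4^{-2m}(1-1/n)^{n-1}\ge\frac14\,16^{-m}$. Lemma 5.1 and (5.3) give $I(u_l;v\mid Z)\ge\frac1{2n}16^{-2m-2}=2^{-8m-9}/n$. Q.E.D.

**Theorem 5.2** *Let $m\ge k\ge3$ and $n\ge k$. Consider positive faithful networks with a given complete ordering, at most $2n(m+2)^2$ nodes, and margin $2^{-8m-10}/n$ at order $m$, in which each node has at most 54 values, $k$ parents and $m+3$ neighbors. A learner for this class needs at least $\frac{\tau^2}3\binom n{k-1}$ counting queries of tolerance $\tau$. Any learner from records solves the $(k-1)$-sparse noisy parity problem on $n$ coordinates, using one example and polynomial time per record.*

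Proof: The arcs that do not depend on $U$ form a DAG of in-degree two. Run the network of Lemma 5.2 on this DAG, independently of the relay network, and let each node hold both of its values. Conditional mutual information adds over the two independent layers. So every arc has margin at least $2^{-8m-9}/n$, by Proposition 5.2 or Lemma 5.2.

Take a parity example $(z,g)$ of strength $1/2$. If $z_j=-1$, turn the input wire of $j$ on and let $a_j$ copy it. If $z_j=1$, put $a_j=0$ and turn the wire on with probability $1/2$. This is the correct conditional law given $z$. Generate everything else except $b$ as specified, and draw $b$ with mean $T(1-2g)/4$. Averaging over $g$ gives (5.2). So we obtain an exact record without knowing $U$.

By Lemma 5.3, these distributions are arbitrarily close to members of the stated class. Lemma 5.5 gives the query bound. For a learner that reads a bounded number of records, the perturbation changes its success probability by an arbitrarily small amount. The edges it returns reveal $U$. Q.E.D.

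### 5.4 The Pair Network

Let $n\ge k\ge3$. Take $n$ roots, and give each pair of roots a common child. Join these children in a directed path ending at $t$. Add a last node $v$ whose parents are $t$ and a set $U$ of $k-1$ roots. The graph has $N=n(n+1)/2+1$ nodes and in-degree $k$.

By Lemmas 5.2 and 5.3, it carries a positive faithful network with six values per variable and margin $4^{-k}/(16k^2)$ at order $k$. For fixed $k$, Algorithm I learns it with $O(N^2)$ tests.

**Theorem 5.3** *On these networks, even given the complete ordering, a learner that uses qualitative tests of order at most $q$, where $k-1\le q\le n$, needs at least $\frac13(n/q)^{k-1}$ tests.*

Proof: A set $Z$ d-separates $a$ and $b$ exactly when it separates them in the moral graph of $Z\cup\{a,b\}$ and its ancestors [Lauritzen *et al.*, 1990]. If $v\notin Z\cup\{a,b\}$, this moral graph does not depend on $U$.

Otherwise it contains every node, and the roots form a clique. The only edges that depend on $U$ join $U$ to $v$ and to $t$. If $U\not\subseteq Z$, the components left after deleting $Z$ are therefore the same as if $v$ and $t$ were joined to all the roots. So each test has a default answer that is correct for all but at most $\binom q{k-1}$ sets $U$. Apply Lemma 5.4. Q.E.D.

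### 5.5 Comparing the Upper and Lower Bounds

**Theorem 5.4** *Fix $k\ge3$ and $r\ge54$, and put $C_k=k\,2^{8k+12}$. Let any partial order of width $w$ on $N$ nodes be given, let $0<\lambda\le1/(15(k+1)^2)$, and suppose that*

$$D=\min(N,\ w+1/\lambda)\ge C_k .$$

*Consider the positive faithful networks consistent with this ordering that have at most $k$ parents per node, at most $r$ values per variable and margin $\lambda$ at order $k$.*

*(a) Every learner needs at least $\frac{\tau^2}{3}(D/C_k)^{k-1}$ counting queries of tolerance $\tau$.*

*(b) Algorithm II uses $O(N^3D^{k-1})$ counting queries of tolerance $\tau_0=\Theta(\lambda^2)$ if the ordering is tiered, and $O(N^3D^{2k-2})$ in general.*

*In particular, for tiered orderings Algorithm II is optimal at its tolerance up to a factor $O(N^3/\lambda^4)$. The implied constants depend only on $k$ and $r$.*

Proof: For (a), suppose first that $w\ge D/2$. Place the hub networks of Theorem 5.1(a), with $m=k$, on $w$ pairwise incomparable nodes. Any order of these nodes extends to a linear extension of the given ordering. Make the other nodes independent uniform signs. Lemma 5.5 applies with $M=\binom wk\ge(D/C_k)^{k-1}$.

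Otherwise $1/\lambda\ge D/2$. Take $m=k$ and $n=\lfloor2^{-8k-11}D\rfloor$, so that $n\ge2^{-8k-12}D\ge k$. The networks of Theorem 5.2 have margin at least $2/D\ge\lambda$ and at most $N$ nodes. Place them along a linear extension and pad as before. Lemma 5.5 applies with $M=\binom n{k-1}\ge(D/C_k)^{k-1}$.

Part (b) follows from Theorem 4.1 and Lemma 2.1, since $L\le4D\ln r$ for tiered orderings and $L\le4D^2\ln r$ in general. Q.E.D.

## 6 Related Work

### 6.1 Dependency Analysis Based Methods

**The PC algorithm [Spirtes and Glymour, 1991].** Stopped at order $k$, it uses $O(N^{k+2})$ tests. Kalisch and Bühlmann [2007] analyze it under strong faithfulness. Algorithm II differs from it only in the short lists, which remove $k$ from the exponent of $N$.

**The three-phase algorithms [Cheng, Bell and Liu, 1999].** The distinction between qualitative and quantitative tests, the gray area and the emphasis on database counts all come from this work. Its condition-sets are taken from intermediate graphs and can be large. Theorems 3.1 and 5.3 confirm that quantitative tests are more powerful. Theorem 5.1 shows that, without an ordering, a margin does not make them efficient at low order.

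**Methods with unrestricted order.** Mokhtarian *et al.* [2021] use a number of tests that is quadratic in $N$ for bounded in-degree. Franquesa Monés *et al.* [2026] give upper and lower bounds on the number of qualitative tests needed to find the essential graph. Such counts treat all tests alike. On the hub network, the $\binom N2$ tests that condition on all remaining nodes reveal the graph. By Theorem 5.1(c), carrying them out is at least as hard as sparse noisy parity.

### 6.2 Other Algorithms

**Candidate lists.** The sparse candidate algorithm [Friedman *et al.*, 1999] chooses short lists heuristically. Bresler *et al.* [2008] obtain short lists from decay of correlation, which we do not assume. Conditioning on the parents of the candidate cause is used as a measure of information transfer in [Runge, 2015]. Lemma 3.1 bounds the sum of these measures.

**Entropy budgets.** Bresler [2015] and Hamilton *et al.* [2017] use the bounded entropy of a node to limit a greedy neighborhood search in Markov networks of bounded degree. Lemma 3.1 uses the same budget. Their condition-sets grow with the list, and a margin is needed at that larger order. Ours never exceed $k$ nodes.

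**Other assumptions.** Gao and Aragam [2021] obtain polynomial time under conditions that let entropies identify the ordering. Kalai *et al.* [2009] avoid the parity obstacle for product distributions by random perturbation. Our upper bounds hold for every network with the stated margin.

### 6.3 Hardness Results

Chickering *et al.* [2004] prove that large-sample learning is NP-hard, using distributions with hidden variables that need not be faithful to a DAG on the observed ones. Bresler *et al.* [2014] prove statistical query lower bounds for Markov networks, and Klivans and Meka [2017] use a reduction from sparse noisy parity. Both rely on adjacent variables that look independent. In the hub network no d-connected pair looks independent.

## 7 Conclusions and Future Work

### 7.1 Concluding Remarks

For sparse networks with a margin, the base of the exponential cost in $k$ is set by the width of the known ordering and the reciprocal of the margin. If both are bounded, low order quantitative tests learn the edges in fixed polynomial time. If either is large, every counting algorithm needs a corresponding number of queries. For arbitrary algorithms, strong faithfulness with an inverse polynomial margin does not remove the parity obstacle.

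### 7.2 Future Work

1. For orderings that are not tiered, the base is $w/\lambda$ in our upper bound and $w+1/\lambda$ in our lower bound. We do not know which is right.
2. The hub network has nodes with many children. We do not know whether learning without an ordering remains hard when the total degree is bounded and the margin is independent of $N$.
3. The networks of Theorem 5.2 are faithful, but their margin is proved only for adjacent pairs. It is open whether that theorem extends to full margin.

## Bibliography

- [Blum *et al.*, 1994] Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S., Weakly learning DNF and characterizing statistical query learning using Fourier analysis, *STOC*, 1994.
- [Bresler, 2015] Bresler, G., Efficiently learning Ising models on arbitrary graphs, *STOC*, 2015.
- [Bresler *et al.*, 2008] Bresler, G., Mossel, E. and Sly, A., Reconstruction of Markov random fields from samples: some observations and algorithms, *APPROX-RANDOM*, 2008.
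- [Bresler *et al.*, 2014] Bresler, G., Gamarnik, D. and Shah, D., Structure learning of antiferromagnetic Ising models, *NIPS*, 2014.
- [Cheng, Bell and Liu, 1999] Cheng, J., Bell, D. and Liu, W., Learning Bayesian networks from data: an efficient approach based on information theory, technical report, 1999. Expanded version with R. Greiner and J. Kelly in *Artificial Intelligence*, 137, 43–90, 2002.
- [Chickering and Meek, 2006] Chickering, D.M. and Meek, C., On the incompatibility of faithfulness and monotone DAG faithfulness, *Artificial Intelligence*, 170, 2006.
- [Chickering *et al.*, 2004] Chickering, D.M., Heckerman, D. and Meek, C., Large-sample learning of Bayesian networks is NP-hard, *Journal of Machine Learning Research*, 5, 2004.
- [Feldman *et al.*, 2017] Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y., Statistical algorithms and a lower bound for detecting planted cliques, *Journal of the ACM*, 64, 2017.
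- [Franquesa Monés *et al.*, 2026] Franquesa Monés, M., Zhang, J. and Uhler, C., On the number of conditional independence tests in constraint-based causal discovery, arXiv:2603.21844, 2026.
- [Friedman *et al.*, 1999] Friedman, N., Nachman, I. and Pe'er, D., Learning Bayesian network structure from massive datasets: the "sparse candidate" algorithm, *UAI*, 1999.
- [Gao and Aragam, 2021] Gao, M. and Aragam, B., Efficient Bayesian network structure learning via local Markov boundary search, *NeurIPS*, 2021.
- [Hamilton *et al.*, 2017] Hamilton, L., Koehler, F. and Moitra, A., Information theoretic properties of Markov random fields, and their algorithmic applications, *NIPS*, 2017.
- [Ishai *et al.*, 2003] Ishai, Y., Sahai, A. and Wagner, D., Private circuits: securing hardware against probing attacks, *CRYPTO*, 2003.
- [Kalai *et al.*, 2009] Kalai, A.T., Samorodnitsky, A. and Teng, S.-H., Learning and smoothed analysis, *FOCS*, 2009.
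- [Kalisch and Bühlmann, 2007] Kalisch, M. and Bühlmann, P., Estimating high-dimensional directed acyclic graphs with the PC-algorithm, *Journal of Machine Learning Research*, 8, 2007.
- [Kearns, 1998] Kearns, M., Efficient noise-tolerant learning from statistical queries, *Journal of the ACM*, 45, 1998.
- [Klivans and Meka, 2017] Klivans, A. and Meka, R., Learning graphical models using multiplicative weights, *FOCS*, 2017.
- [Lauritzen *et al.*, 1990] Lauritzen, S.L., Dawid, A.P., Larsen, B.N. and Leimer, H.-G., Independence properties of directed Markov fields, *Networks*, 20, 1990.
- [Meek, 1995] Meek, C., Strong completeness and faithfulness in Bayesian networks, *UAI*, 1995.
- [Mokhtarian *et al.*, 2021] Mokhtarian, E., Akbari, S., Ghassami, A. and Kiyavash, N., A recursive Markov boundary-based approach to causal structure learning, *KDD Workshop on Causal Discovery*, 2021.
- [Mossel *et al.*, 2004] Mossel, E., O'Donnell, R. and Servedio, R., Learning functions of $k$ relevant variables, *Journal of Computer and System Sciences*, 69, 2004.
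- [Ramsey *et al.*, 2006] Ramsey, J., Spirtes, P. and Zhang, J., Adjacency-faithfulness and conservative causal inference, *UAI*, 2006.
- [Runge, 2015] Runge, J., Quantifying information transfer and mediation along causal pathways in complex systems, *Physical Review E*, 92, 2015.
- [Spirtes and Glymour, 1991] Spirtes, P. and Glymour, C., An algorithm for fast recovery of sparse causal graphs, *Social Science Computer Review*, 9, 1991.
- [Uhler *et al.*, 2013] Uhler, C., Raskutti, G., Bühlmann, P. and Yu, B., Geometry of the faithfulness assumption in causal inference, *Annals of Statistics*, 41, 2013.
- [Valiant, 2015] Valiant, G., Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem, *Journal of the ACM*, 62, 2015.
- [Zhang and Spirtes, 2003] Zhang, J. and Spirtes, P., Strong faithfulness and uniform consistency in causal inference, *UAI*, 2003.
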